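# OPTIMAL CONDITIONING OF DIFFUSION LOSSES FOR THE HIGH-DIMENSIONAL PERIODIC POISSON EQUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Diffusion losses train a PDE solver by squaring the integral of its residual along a random path. The equation dictates only the quadratic variation of the path, so its drift can be designed. We study how much this freedom can improve the conditioning of the loss. For uniformly elliptic semilinear problems on bounded domains, under boundedness assumptions on the coefficients and the solution, we show that no fixed sampler with a bounded, nontrivial window gives a loss controlled by the $H^s$ error for any $s<1$.

For the periodic Poisson equation in dimension $d\ge5$ we determine the full trade-off. On trial functions of bandwidth $K$, the smallest condition number among all samplers with deterministic window $\ell$ and root-mean-square drift length at most $D$ is
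$$1+\frac{K^4}{1+K^2\ell+KD}\Big(1+\frac{\ell^2}{\ell+D^2}\Big),$$
up to factors depending only on $d$. The lower bound allows non-Markovian and singular drifts, and simulation-free Gaussian mixtures attain it. In particular, an Ornstein–Uhlenbeck process with random center and stiffness has bounded condition number at window $K^2$, whereas Brownian motion has condition number at least of order $K^2$ at every window. The formula holds up to a logarithm for $d=4$ and fails for $d=3$.

## 1 INTRODUCTION

The speed at which neural PDE solvers can be trained is limited by the conditioning of their loss (De Ryck et al., 2024; Rathore et al., 2024). For a second-order equation, the loss of a physics-informed neural network (PINN) weights an error of frequency $K$ by $K^4$. Losses based on stochastic representations integrate the residual along a path before squaring it, which damps high frequencies. This paper asks how far the choice of path can push that damping.

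Consider the elliptic problem
$$LV+h(\cdot,V,\sigma^\top\nabla V)=0\ \text{ in }\Omega,\qquad L=\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla^2)+b\cdot\nabla,\tag{1}$$
with Dirichlet or periodic boundary conditions. The residual of an approximation $\varphi$ is $\rho_\varphi=L\varphi+h(\cdot,\varphi,\sigma^\top\nabla\varphi)$. Let $Z$ be any continuous semimartingale with
$$\mathrm d\langle Z\rangle_s=\sigma\sigma^\top(Z_s)\,\mathrm ds.\tag{2}$$
By Itô's formula,
$$\int_0^{\mathcal T}\!\rho_\varphi(Z_s)\,\mathrm ds=\varphi(Z_{\mathcal T})-\varphi(Z_0)-\int_0^{\mathcal T}\!\nabla\varphi(Z_s)\cdot\mathrm dZ_s+\int_0^{\mathcal T}\!\big(b\cdot\nabla\varphi+h(\cdot,\varphi,\sigma^\top\nabla\varphi)\big)(Z_s)\,\mathrm ds.\tag{3}$$
First derivatives therefore suffice to evaluate the interior loss
$$\mathcal L(\varphi)=\mathbb E\Big(\int_0^{\mathcal T}\rho_\varphi(Z_s)\,\mathrm ds\Big)^2.\tag{4}$$

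Anonymous (2027) introduced (4) in this generality and used the free drift to replace simulated trajectories by Brownian bridges. When discussing their experiments, they point to the ill-conditioning caused by the differential operator and to its partial replacement by a stochastic integral. They do not quantify the effect, and their App. D.5 leaves the best window and anchor law open.

We answer these questions from the standpoint of conditioning. For any fixed sampler, (3) removes at most one of the two derivatives (Theorem 2.2). Removing the second requires paths that lengthen with the bandwidth. For the periodic Poisson equation with $d\ge5$ and deterministic windows, we find the order of the best condition number for every bandwidth, window and drift budget (Theorem 2.4). The optimal samplers have closed-form laws (Proposition 2.6), so in this setting being simulation-free costs only a constant factor.

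### 1.1 Related work

**Path-based losses.** The deep BSDE loss is due to E et al. (2017). Nüsken & Richter (2023) introduced the diffusion loss, which interpolates between it and the PINN loss, and Anonymous (2027) freed its drift. Park & Tu (2025) and Seo et al. (2026) address the bias of time discretization. The obstruction studied here is already present in continuous time. We know of no earlier conditioning bound that holds over all drifts.

**Conditioning of residual losses.** De Ryck et al. (2024) relate training speed to a condition number and obtain the order $K^4$ for PINNs with Fourier features. We use their measure of conditioning. Taking the residual in $H^{-1}$ corresponds to the order $K^2$. This idea is classical (Bramble et al., 1997) and has recently been developed for PINNs by Hofmann & Hecht (2026) and, with random test functions, by Marcondes (2026). Such methods change the test functions or the parametrization, and on the torus a diagonal rescaling preconditions perfectly. In (4), the residual can only be tested against the occupation measure of one path with prescribed quadratic variation.

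**Irregularities of distribution.** Montgomery's lemma says that a measure with few atoms cannot have too many small Fourier coefficients (Montgomery, 1994; Bilyk et al., 2019). Ehler et al. (2021) give optimal approximation rates for measures on curves of bounded length. Our Lemma B.2 applies Montgomery's positivity argument to semimartingales. It gives no information once the path can cover the torus at resolution $1/K$. Lemma B.3 handles long windows by bounding the drift needed to cancel the martingale in (3).

**Gaussian samplers.** Our construction combines two known ideas: Bessel kernels are scale mixtures of Gaussians (Stein, 1970), and non-reversible motion reduces the variance of time averages (Duncan et al., 2016). Section 3.2 uses a continuous version of a rank-one lattice rule (Sloan & Joe, 1994).

## 2 CONDITIONING OF DIFFUSION LOSSES

**Definition 2.1 (Sampler and drift length).** A *sampler* is a continuous semimartingale $Z=Z_0+M+A$ on a filtered probability space that satisfies (2), together with a bounded stopping time $\mathcal T$. Here $M$ is a local martingale and $A$ has finite total variation $|A|$ on $[0,\mathcal T]$. The *drift length* is $D(Z)=(\mathbb E|A|^2)^{1/2}\in[0,\infty]$.

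The initial $\sigma$-field may contain auxiliary randomness, such as the anchors of a bridge. Anonymous (2027) additionally require an initial law of full support. Our lower bounds do not need this, and all our constructions start from the uniform law.

### 2.1 A barrier for fixed samplers

Let $\Omega$ be a bounded domain or the torus, and fix a nonzero $\chi\in C_c^\infty(B(0,1))$. We perturb the solution by the bumps
$$\psi_{x,\varepsilon}(y)=\varepsilon\,\chi\big((y-x)/\varepsilon\big),\qquad x\in\Omega_\varepsilon:=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>\varepsilon\}.$$

**Theorem 2.2 (The $H^1$ barrier).** *Let $d\ge1$. Suppose that $b,\sigma,h$ are continuous, $b$ and $\sigma$ are bounded, and $\sigma\sigma^\top$ is uniformly positive definite. Let $V$ be a classical solution of (1) with $V$ and $\nabla V$ bounded. Every sampler with values in $\overline\Omega$ satisfies*
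$$\liminf_{\varepsilon\to0}\ \varepsilon^{-d}\!\int_{\Omega_\varepsilon}\!\mathcal L(V+\psi_{x,\varepsilon})\,\mathrm dx\ \ge\ I:=\mathbb E\int_0^{\mathcal T}\!\mathbf 1_\Omega(Z_t)\int_{\mathbb R^d}|\sigma(Z_t)^\top\nabla\chi(u)|^2\,\mathrm du\,\mathrm dt.\tag{5}$$
*In particular, if $Z$ spends positive expected time in $\Omega$ and $0\le s<1$, then $\mathcal L(V+\psi)/\|\psi\|_{H^s}^2$ is unbounded as $\psi\in C_c^\infty(\Omega)$ tends to zero in $H^s$.*

The proof, in App. B.1, needs no moment assumption on the drift.

*Remark 2.3 (Sharpness and boundary anchors).* For the periodic Poisson equation, Brownian motion with a uniform start attains equality in (5), by (12) below. The bumps vanish near $\partial\Omega$, so the theorem is unaffected by boundary penalties or by inserting boundary data at the endpoints of the path.

### 2.2 The optimal condition number

From now on we consider $\Delta V+h(x)=0$ on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with a deterministic window $\mathcal T=\ell$. Thus $Z=Z_0+\sqrt2\,W+A$ for a Brownian motion $W$, and $\mathcal L(V+\psi)$ equals
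$$Q(\psi)=\mathbb E\Big|\int_0^\ell\Delta\psi(Z_s)\,\mathrm ds\Big|^2.\tag{6}$$
Let $\mathcal F_K$ be the space of real trigonometric polynomials with frequencies $0<|k|\le K$. Write $\lambda_+$ and $\lambda_-$ for the maximum and minimum of $Q$ on its $L^2$ unit sphere, and set
$$\kappa_K(Z)=\lambda_+/\lambda_-,\qquad\kappa^\star(K,\ell,D)=\inf\{\kappa_K(Z):D(Z)\le D\},\tag{7}$$
with $\kappa_K=\infty$ if $\lambda_-=0$. This is the condition number of the Hessian of the loss in orthonormal Fourier features.

**Theorem 2.4 (Optimal conditioning).** *Let $d\ge5$. For all $K\ge1$, $\ell>0$ and $D\ge0$,*
$$\kappa^\star(K,\ell,D)\ \asymp\ 1+\frac{K^4}{1+K^2\ell+KD}\Big(1+\frac{\ell^2}{\ell+D^2}\Big),\tag{8}$$
*with constants depending only on $d$. The upper bound holds in every dimension and is attained by a mixture of Gaussian processes with explicit covariances. For $d=4$, the lower bound holds after division by $\log(2K)$.*

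The proof is in Apps. B.2 and B.3. Table 1 lists some special cases.

| Window | Drift length | Order of $\kappa^\star$ |
|---|---|---|
| $\ell\le K^{-2}$ | $D\le K^{-1}$ | $K^4$ |
| $\ell=1$ | $D\le K$ | $K^2$ |
| $\ell=1$ | $K\le D\le K^3$ | $K^3/D$ |
| $\ell\ge1$ | $D\le\sqrt\ell$ | $K^2$ |
| $1\le\ell\le K^2$ | $D=\ell$ | $K^2/\ell$ |

Table 1: Regimes of (8) for $d\ge5$.

*Remark 2.5 (The price of conditioning).* Up to a constant, $\Lambda=1+K^2\ell+KD$ bounds the expected number of successive displacements of size $1/K$ along the path. By (8), $\kappa_K\Lambda\gtrsim K^4$. Better conditioning thus requires a larger path budget. The nodes of a simulation-free path can be evaluated in parallel, whereas gradient steps are sequential. We do not claim a saving in total work.

### 2.3 An optimal simulation-free sampler

Fix a speed $v\ge0$. Draw $U$ uniformly on $\mathbb T^d$ and, independently, $r^2$ from the density $se^{-s}$ on $(0,\infty)$. Put
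$$\gamma=\max\{r^{-2},v/r\},\qquad\theta=1-(\gamma r^2)^{-1}\in[0,1).$$
Given these variables, let $Z^v=U+Y$, where the coordinates of $Y$ are independent centered stationary Gaussian processes with
$$\mathbb E[Y^i_sY^i_{s+t}\mid r]=r^2\varrho(t),\qquad\varrho(t)=(1+\theta\gamma|t|)\,e^{-\gamma|t|}.\tag{9}$$
The values on any time grid can be drawn jointly, without time stepping. For $v=0$, this is an Ornstein–Uhlenbeck process with random center and stiffness.

**Proposition 2.6 (An $H^{-2}$ loss).** *In every dimension, $Z^v$ can be realized as a sampler with $D(Z^v)^2\le d\ell^2(1+v^2)$. There is an absolute constant $C$ such that every continuous $\rho:\mathbb T^d\to\mathbb R$ satisfies*
$$0\le\frac1{\ell^2}\,\mathbb E\Big(\int_0^\ell\rho(Z^v_s)\,\mathrm ds\Big)^2-\|(1-\Delta)^{-1}\rho\|_2^2\le C\sum_{k\ne0}\frac{|\hat\rho(k)|^2}{1+\ell|k|^2+\ell v|k|}.\tag{10}$$
*Consequently,*
$$\kappa_K(Z^v)\le4+\frac{4CK^4}{1+\ell K^2+\ell vK}.\tag{11}$$

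Since $\rho$ is arbitrary, (10) also describes the loss of any nonlinear periodic problem with $\sigma=\sqrt2I$. At $v=0$ and $\ell=K^2$, the bound (11) is independent of both $K$ and $d$. App. C shows that bounded conditioning survives the first-order discretization of (3).

## 3 EXAMPLES

### 3.1 Brownian motion and chained bridges

For $Z=U+\sqrt2W$, the form $Q$ is diagonal in the Fourier basis, with eigenvalues
$$|k|^4\int_0^\ell\!\!\int_0^\ell e^{-|k|^2|t-s|}\,\mathrm ds\,\mathrm dt=2\big(\ell|k|^2-1+e^{-\ell|k|^2}\big)\asymp\frac{\ell^2|k|^4}{1+\ell|k|^2}.\tag{12}$$
Its condition number falls from order $K^4$ to order $K^2$ as $\ell$ grows to $1$, and stays at that order for longer windows. The chained bridges of Anonymous (2027) obey the following bound.

**Corollary 3.1 (Chained bridges).** *Let $d\ge5$. Draw $m+1$ anchors in $\mathbb R^d$ from any law, and join them by conditionally independent Brownian bridges whose deterministic durations sum to $\ell$. Let $P$ be the root-mean-square length of the polygon through the anchors. Then*
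$$\kappa_K\gtrsim\frac{K^4}{m+K^2\ell+KP}.\tag{13}$$

With bounded $\ell$ and $P$, no anchor law improves on the order $K^2$ using $O(K^2)$ hops.

### 3.2 Three dimensions

For $\ell=1$ and $d\ge5$, bounded conditioning requires a drift length of order $K^3$. In three dimensions the threshold is $K^2$, so Theorem 2.4 needs a restriction on $d$.

**Proposition 3.2 (The threshold for $d=3$).** *Let $d=3$ and $\ell=1$. There are absolute constants $c,C>0$ such that, for every $K\ge1$, every sampler satisfies $D(Z)\ge cK^2/\kappa_K(Z)-2K$, and some Gaussian mixture has $D(Z)\le CK^2$ and $\kappa_K(Z)\le C$.*

Both statements of this section are proved in App. B.4.

## 4 CONCLUSION

Under the assumptions of Theorem 2.2, no fixed choice of drift makes a diffusion loss weaker than the $H^1$ error. For the periodic Poisson equation with $d\ge5$, formula (8) gives the window and drift length needed to go further, and explicit Gaussian mixtures achieve it.

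We have not closed the logarithmic gap for $d=4$ or found the full trade-off for $d\le3$. The condition numbers concern the population Hessian in Fourier features, and do not account for gradient noise or for the tangent kernel of a network.

## REFERENCES

Anonymous. A simulation-free diffusion-based method for solving nonlinear PDEs. Submitted to *ICLR*, 2027.

D. Bilyk, F. Dai, and S. Steinerberger. General and refined Montgomery lemmata. *Mathematische Annalen*, 373, 2019. arXiv:1801.07701.

J. H. Bramble, R. D. Lazarov, and J. E. Pasciak. A least-squares approach based on a discrete minus one inner product for first order systems. *Mathematics of Computation*, 66, 1997.

G. Da Prato and J. Zabczyk. *Stochastic Equations in Infinite Dimensions*. Cambridge University Press, 2nd edition, 2014.

T. De Ryck, F. Bonnet, S. Mishra, and E. de Bézenac. An operator preconditioning perspective on training in physics-informed machine learning. In *ICLR*, 2024. arXiv:2310.05801.

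A. B. Duncan, T. Lelièvre, and G. A. Pavliotis. Variance reduction using nonreversible Langevin samplers. *Journal of Statistical Physics*, 163, 2016.

W. E, J. Han, and A. Jentzen. Deep learning-based numerical methods for high-dimensional parabolic partial differential equations and backward stochastic differential equations. *Communications in Mathematics and Statistics*, 5, 2017.

M. Ehler, M. Gräf, S. Neumayer, and G. Steidl. Curve based approximation of measures on manifolds by discrepancy minimization. *Foundations of Computational Mathematics*, 21, 2021. arXiv:1910.06124.

P.-A. Hofmann and M. Hecht. Mitigating numerical stiffness in least-squares formulations of elliptic PDEs for physics-informed neural networks. arXiv:2607.02726, 2026.

D. Marcondes. Random test functions, $H^{-1}$ norm equivalence, and stochastic variational physics-informed neural networks. arXiv:2605.03542, 2026.

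H. L. Montgomery. *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*. American Mathematical Society, 1994.

N. Nüsken and L. Richter. Interpolating between BSDEs and PINNs: deep learning for elliptic and parabolic boundary value problems. *Journal of Machine Learning*, 2, 2023.

S. Park and S. Tu. Integration matters for learning PDEs with backward SDEs. In *NeurIPS*, 2025.

P. Rathore, W. Lei, Z. Frangella, L. Lu, and M. Udell. Challenges in training PINNs: a loss landscape perspective. In *ICML*, 2024.

D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Springer, 3rd edition, 1999.

J. Seo, S. Lee, and J. Y. Lee. Unbiased and second-order-free training for high-dimensional PDEs. In *ICML*, 2026.

I. H. Sloan and S. Joe. *Lattice Methods for Multiple Integration*. Oxford University Press, 1994.

E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

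## A SETTING AND NOTATION

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$. Outside Theorem 2.2 and its proof, the torus carries normalized Lebesgue measure. We use the Burkholder–Davis–Gundy (BDG) inequality $\mathbb E\|N_{\mathcal T}\|^4\le C\,\mathbb E(\operatorname{tr}\langle N\rangle_{\mathcal T})^2$ for continuous martingales starting at zero. It holds with an absolute constant for real and for Hilbert-valued martingales (Revuz & Yor, 1999; Da Prato & Zabczyk, 2014).

Let $\mu=\int_0^{\mathcal T}\delta_{Z_s}\,\mathrm ds$ be the occupation measure. In the periodic setting, put $\hat\mu(k)=\int_0^\ell e^{ik\cdot Z_s}\mathrm ds$. Splitting $e^{ik\cdot x}$ into real and imaginary parts gives
$$q_k:=Q(e^{ik\cdot x})=|k|^4\,\mathbb E|\hat\mu(k)|^2\in[\lambda_-,\lambda_+],\qquad0<|k|\le K.\tag{14}$$
If $Z$ is a uniform point plus an independent process, Parseval's identity in that point gives
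$$\mathbb E\Big|\int_0^\ell\rho(Z_s)\,\mathrm ds\Big|^2=\sum_k|\hat\rho(k)|^2\,\mathbb E|\hat\mu(k)|^2.\tag{15}$$
In that case, $\lambda_\pm$ are the extreme values of $q_k$. For any sampler, (14) and $\hat\mu(0)=\ell$ imply
$$S:=\ell^{-2}\sum_{|k|\le K}\mathbb E|\hat\mu(k)|^2\le1+\frac{\lambda_+H_K}{\ell^2},\qquad H_K:=\sum_{0<|k|\le K}|k|^{-4}.\tag{16}$$
The order of $H_K$ is $K^{d-4}$ for $d\ge5$, $\log(2K)$ for $d=4$, and $1$ for $d\le3$.

## B PROOFS

### B.1 The barrier

In Itô's formula for a bump, the drift term is controlled in $L^1$ over the location of the bump. The next lemma shows that such a term cannot cancel a martingale term that is spread over many locations.

**Lemma B.1 (Cancellation).** *On any measure space, let $N=G-X$ be real functions with $N\in L^2$. For every $a>0$,*
$$\|N\|_2^2\le\|X\|_2\|N\|_2+a\|G\|_1+a^{-2}\|N\|_4^4.\tag{17}$$

*Proof.* Where $|N|\le a$, we have $N^2\le|X||N|+a|G|$. Elsewhere, $N^2\le a^{-2}N^4$. Integrate and apply Cauchy–Schwarz. □

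*Proof of Theorem 2.2.* In this proof, $C$ may depend on the problem, on $\chi$ and on the bound for $\mathcal T$, but not on $\varepsilon\le1$. Write $\psi_x=\psi_{x,\varepsilon}$ and let $\nu=\varepsilon^{-d}\mathrm dx$ on $\Omega_\varepsilon$.

Both $\psi_x$ and $\nabla\psi_x$ are uniformly bounded, and $h$ is bounded on bounded sets. Hence
$$\rho_{V+\psi_x}=\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla^2\psi_x)+w_x,\qquad|w_x|\le C\,\mathbf 1_{B(x,\varepsilon)}.$$
Itô's formula gives $N_x=G_x-X_x$, where
$$X_x=\int_0^{\mathcal T}\rho_{V+\psi_x}(Z_t)\,\mathrm dt,\qquad N_x=\int_0^{\mathcal T}\nabla\psi_x(Z_t)\cdot\mathrm dM_t,$$
$$G_x=\psi_x(Z_{\mathcal T})-\psi_x(Z_0)-\int_0^{\mathcal T}\nabla\psi_x(Z_t)\cdot\mathrm dA_t+\int_0^{\mathcal T}w_x(Z_t)\,\mathrm dt.$$
We take norms with respect to $\nu\otimes\mathbb P$, so the left side of (5) is $\liminf\|X\|_2^2$. We need four estimates.

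(i) By Fubini's theorem, $\int|G_x|\,\nu(\mathrm dx)\le C(1+|A|)$ almost surely.

(ii) By the Itô isometry, the substitution $u=(Z_t-x)/\varepsilon$ and dominated convergence, $\|N\|_2^2\to I$.

(iii) We have $\langle N_x\rangle\le C\mu(B(x,\varepsilon))$, so BDG gives
$$\|N\|_4^4\le C\,\mathbb E\,(\mu\otimes\mu)\{(y,y'):|y-y'|\le2\varepsilon\}.$$
By ellipticity and the occupation-time formula for $Z^1$, the first marginal of $\mu$ is almost surely absolutely continuous. Thus $\mu$ has no atoms, and $\|N\|_4\to0$ by dominated convergence.

(iv) The family $(N_x)_x$ is the terminal value of an $L^2(\nu)$-valued martingale whose quadratic variation has trace at most $C$. By BDG, $\mathbb E\big(\int N_x^2\,\nu(\mathrm dx)\big)^2\le C$.

Apply (17) on the event $\{|A|\le R\}$, using (i). On its complement, use (iv) and Cauchy–Schwarz. This yields
$$\|N\|_2^2\le\|X\|_2\|N\|_2+Ca(1+R)+a^{-2}\|N\|_4^4+C\,\mathbb P(|A|>R)^{1/2}.$$
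We may assume $I>0$. Letting $\varepsilon\to0$, then $a\to0$, then $R\to\infty$ gives $I\le\sqrt I\,\liminf\|X\|_2$, which is (5).

If $Z$ spends positive expected time in $\Omega$, then $I>0$. For each small $\varepsilon$, some $x$ therefore has $\mathcal L(V+\psi_x)\ge c\varepsilon^d$, with $c>0$ independent of $\varepsilon$. Since $\|\psi_x\|_{H^s}^2\le C\varepsilon^{d+2-2s}$, the last claim follows. □

### B.2 The lower bound in Theorem 2.4

Fix a sampler with $D(Z)\le D$, and set
$$\Lambda=1+K^2\ell+KD,\qquad B=1+\frac{\ell^2}{\ell+D^2}.$$
The right side of (8) is $1+K^4B/\Lambda$. We use the normalized Fejér kernel
$$f(x)=\prod_{i=1}^df_1(x_i),\qquad f_1(t)=\Big(\frac{\sin(mt/2)}{m\sin(t/2)}\Big)^2,\qquad m=\Big\lceil\frac K{2\sqrt d}\Big\rceil\asymp K.$$
It satisfies $0\le f\le1$ and $0\le\hat f(k)\le\hat f(0)=m^{-d}$, and its spectrum lies in $\{|k|\le K/2\}$. Bernstein's inequality gives $|\nabla f|\lesssim K$. Moreover, $f_1\ge4/\pi^2$ on $[-\pi/m,\pi/m]$, so $f(x)\gtrsim1$ for $|x|\le1/K$.

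**Lemma B.2 (Counting displacements).** *In every dimension, $S\gtrsim K^d/\Lambda$.*

*Proof.* Put $\delta=1/(2K)$, $\tau_0=0$ and
$$\tau_{j+1}=\inf\{t\ge\tau_j:|Z_t-Z_{\tau_j}|\ge\delta\}\wedge\ell.$$
Let $J$ be the first index with $\tau_J=\ell$, which is finite by continuity. On each interval except possibly the last, the increment of $M$ or of $A$ has norm at least $\delta/2$. Thus
$$J\le1+4\delta^{-2}\sum_j|M_{\tau_{j+1}}-M_{\tau_j}|^2+2\delta^{-1}|A|.$$
The sum has expectation $2d\ell$, so $\mathbb EJ\lesssim\Lambda$.

If $s$ and $t$ lie in the same interval, then $|Z_s-Z_t|\le1/K$. Therefore
$$\sum_{|k|\le K}|\hat\mu(k)|^2\ge m^d\int_0^\ell\!\!\int_0^\ell f(Z_s-Z_t)\,\mathrm ds\,\mathrm dt\gtrsim K^d\sum_{j<J}(\tau_{j+1}-\tau_j)^2\ge\frac{K^d\ell^2}J.$$
Take expectations and use $\mathbb E(1/J)\ge1/\mathbb EJ$. □

**Lemma B.3 (The cost of canceling the martingale).** *There is $c=c(d)>0$ such that, for $K>2\sqrt d$,*
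$$\lambda_+\ge cK^2\ell\qquad\text{or}\qquad S\ge\frac{cK^d\ell}{(1+D)^2}.$$

*Proof.* Let $g=f^2$. Every translate of $g-\hat g(0)$ lies in $\mathcal F_K$, and we have $0\le g\le f$ and $|\nabla g|\lesssim Kf$.

We first check that $\|\nabla g\|_2^2\asymp K^{2-d}$. The upper bound follows from $\int f^2\le m^{-d}$. Since $m\ge2$, we have $f_1(0)=1$ and $f_1(2\pi/m)=0$, so Cauchy–Schwarz gives $\int|(f_1^2)'|^2\gtrsim m$. Also $\int f_1^4\gtrsim1/m$. The product form of $g$ gives the lower bound.

Itô's formula reads $N_x=G_x-X_x$, with
$$X_x=\int_0^\ell\Delta g(Z_s-x)\,\mathrm ds,\qquad N_x=\sqrt2\int_0^\ell\nabla g(Z_s-x)\cdot\mathrm dW_s,$$
$$G_x=g(Z_\ell-x)-g(Z_0-x)-\int_0^\ell\nabla g(Z_s-x)\cdot\mathrm dA_s.$$
Take norms with respect to $K^d\mathrm dx\otimes\mathbb P$. The definition of $\lambda_+$, the Itô isometry and Fubini's theorem give, respectively,
$$\|X\|_2^2\lesssim\lambda_+,\qquad\|N\|_2^2\asymp K^2\ell,\qquad\|G\|_1\lesssim1+KD\le K(1+D).$$
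By BDG, the bound $|\nabla g|^2\lesssim K^2f$ and Parseval's identity,
$$\|N\|_4^4\lesssim K^{d+4}\,\mathbb E\int_{\mathbb T^d}\Big(\int_0^\ell f(Z_s-x)\,\mathrm ds\Big)^2\mathrm dx\lesssim K^{4-d}\ell^2S.$$
If $\lambda_+<cK^2\ell$ with $c$ small, then $\|X\|_2\le\frac12\|N\|_2$. Choosing $a^2=4\|N\|_4^4/\|N\|_2^2$ in (17) yields
$$\|N\|_2^6\le64\,\|N\|_4^4\,\|G\|_1^2.$$
Hence $K^6\ell^3\lesssim K^{6-d}\ell^2S(1+D)^2$, which is the second alternative after decreasing $c$. □

*Proof of the lower bound.* Let $d\ge5$. For $|k|=1$, we have $q_k\le\ell^2$. Itô's formula for $e^{ik\cdot x}$ also gives $q_k\le3(4+2\ell+D^2)$. Using the first bound when $\ell\le1$, and both when $\ell>1$, we obtain
$$\lambda_-\lesssim\ell^2/B.\tag{18}$$
Since $\kappa_K\ge1$, we may assume that $K^4B/\Lambda\ge C_0$, with $C_0=C_0(d)$ as large as needed. As $B\le1+\ell\le\Lambda$, this ensures $K>2\sqrt d$. By (18), it suffices to prove
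$$\lambda_+\gtrsim K^4\ell^2/\Lambda.\tag{19}$$
We use the following consequence of (16):
$$S\ge2\quad\Longrightarrow\quad\lambda_+\ge\frac{\ell^2S}{2H_K}\gtrsim\ell^2K^{4-d}S.\tag{20}$$

*Case $B\le2$.* Lemma B.2 gives $S\gtrsim K^d/\Lambda\ge C_0/2$. Thus $S\ge2$ for large $C_0$, and (20) gives (19).

*Case $B>2$.* Now $\ell>1$ and $B\le2\ell^2/(\ell+D^2)$. Since $\Lambda\ge K^2\ell$,
$$C_0\le\frac{2K^2\ell}{\ell+D^2}\le\frac{4K^2\ell}{(1+D)^2}.$$
By Lemma B.3, either $\lambda_+\gtrsim K^2\ell$ or $S\gtrsim C_0K^{d-2}$. In the latter case $S\ge2$, and (20) gives $\lambda_+\gtrsim K^2\ell^2\ge K^2\ell$. Both cases imply (19), because $K^2\ell\ge K^4\ell^2/\Lambda$.

For $d=4$, the only change is a factor $1/\log(2K)$ in the last inequality of (20). □

### B.3 The upper bound in Theorem 2.4

*Proof of Proposition 2.6.* We condition on $(U,r)$ in the first two steps. All constants are absolute.

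**Step 1: realization.** Let $\xi$ be a stationary Ornstein–Uhlenbeck process, independent of a two-sided Brownian motion $W$, with independent coordinates of covariance $2\theta r^2e^{-\gamma|t|}$. Set
$$Y_t=\int_{-\infty}^te^{-\gamma(t-s)}\big(\gamma\xi_s\,\mathrm ds+\sqrt2\,\mathrm dW_s\big).$$
Then $\mathrm dY=\gamma(\xi-Y)\,\mathrm dt+\sqrt2\,\mathrm dW$, so (2) holds. The two independent parts of $Y^i$ have covariances $\theta r^2(1+\gamma|t|)e^{-\gamma|t|}$ and $\gamma^{-1}e^{-\gamma|t|}$, which sum to (9).

Furthermore $\mathbb E[Y_t^i\xi_t^i]=\theta r^2$, so $\mathbb E|\xi_t-Y_t|^2=dr^2$. By Cauchy–Schwarz,
$$\mathbb E\big[|A|^2\mid r\big]\le d\ell^2\gamma^2r^2\le d\ell^2(r^{-2}+v^2).$$
Since $\mathbb E\,r^{-2}=1$, this gives the bound on $D(Z^v)$.

**Step 2: one scale.** Let $k\ne0$ and $u=|k|^2r^2$. By (9),
$$\mathbb E\big[|\hat\mu(k)|^2\mid r\big]=\ell^2e^{-u}+\int_0^\ell\!\!\int_0^\ell\Gamma(t-s)\,\mathrm ds\,\mathrm dt,\qquad\Gamma=e^{-u(1-\varrho)}\big(1-e^{-u\varrho}\big)\in[0,1].$$
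Write $\tau=\gamma t$. For $0\le\tau\le1$,
$$1-\varrho(t)=\int_0^\tau se^{-s}\,\mathrm ds+(1-\theta)\tau e^{-\tau}\ge\frac{\tau^2}{2e}+\frac t{er^2}.$$
As $\gamma r\ge v$, it follows that
$$\Gamma(t)\le\exp\Big(-\frac{(v|k|t)^2}{2e}-\frac{|k|^2t}e\Big).$$
The integral over this range is at most $C/(|k|^2+v|k|)$.

For $\tau\ge1$, we have $\varrho\le(1+\tau)e^{-\tau}\le3/4$, so $\Gamma\le ue^{-u/4}(1+\tau)e^{-\tau}$. This range contributes at most $Cue^{-u/4}/\gamma$. Because $(|k|^2+v|k|)/\gamma\le u+\sqrt u$, this is again at most $C/(|k|^2+v|k|)$. Together with $\Gamma\le1$, we obtain
$$0\le\int_0^\ell\!\!\int_0^\ell\Gamma(t-s)\,\mathrm ds\,\mathrm dt\le\frac{C\ell^2}{1+\ell|k|^2+\ell v|k|}.$$

**Step 3: mixing the scales.** The law of $r^2$ gives $\mathbb E\,e^{-|k|^2r^2}=(1+|k|^2)^{-2}$. With (15), this proves (10). It also gives
$$\frac14\le\frac{q_k}{\ell^2}\le1+\frac{C|k|^4}{1+\ell|k|^2+\ell v|k|},\qquad k\ne0.\tag{21}$$
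The right side increases with $|k|$, which proves (11). □

*Proof of the upper bound.* If $D\ge\sqrt{2d}\,\ell$, use $Z^v$ with $v=D/(\sqrt{2d}\,\ell)\ge1$. Its drift length is at most $D$, and (11) gives $\kappa_K\lesssim1+K^4/\Lambda$.

If $D<\sqrt{2d}\,\ell$, then $\Lambda\asymp1+K^2\ell$. Use the sampler $Z^v$ with $v=0$ with probability $p=D^2/(2d\ell^2)$, and use $U+\sqrt2W$ otherwise. The squared drift length is at most $pd\ell^2\le D^2$. By (12) and (21),
$$\lambda_+\lesssim\ell^2\Big(p+\frac{K^4}\Lambda\Big),\qquad\lambda_-\gtrsim\ell^2\Big(p+\frac{1-p}{1+\ell}\Big)\gtrsim\ell^2\Big(p+\frac1{1+\ell}\Big).$$
Treating $\ell\le1$ and $\ell>1$ separately shows that $p+(1+\ell)^{-1}\gtrsim1/B$. Therefore $\kappa_K\lesssim1+K^4B/\Lambda$. □

### B.4 The examples

*Proof of Corollary 3.1.* On a hop of duration $\tau$ from $y$ to $y'$, the drift at time $s$ is
$$\frac{y'-y}\tau-\frac{\beta_s}{\tau-s},$$
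where $\beta$ is a centered bridge with $\mathbb E|\beta_s|^2\le2d(\tau-s)$. By Minkowski's inequality, the second term contributes at most $\sqrt{8d\tau}$ to the drift length. Summing over the hops gives $D(Z)\le P+\sqrt{8dm\ell}$. Now apply (8) and $2K\sqrt{m\ell}\le m+K^2\ell$. □

*Proof of Proposition 3.2.* For the lower bound, we may assume that $D(Z)$ and $\kappa_K$ are finite. Since $\lambda_-\le1$, we have $\lambda_+\le\kappa_K$, and (16) gives $S\lesssim\kappa_K$. Lemma B.2 then gives $1+K^2+KD(Z)\gtrsim K^3/\kappa_K$, which implies the claim.

For the construction, put $m=2\lfloor K\rfloor+1$ and $w=(1,m,m^2)$. The map $k\mapsto k\cdot w$ is injective on $\{|k|\le K\}$, by uniqueness of balanced base-$m$ expansions. Draw a frequency $j$ with $0<|j|\le K$ with probability $|j|^{-4}/H_K$. Let $\vartheta:[0,1]\to[0,2\pi]$ be the quantile function of the density $s\mapsto(1+\frac12\cos((j\cdot w)s))/(2\pi)$. Then
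$$\int_0^1e^{i(k\cdot w)\vartheta(t)}\,\mathrm dt=\tfrac14\,\mathbf 1\{k=\pm j\},\qquad0<|k|\le K.$$
Set $Z_t=U+\vartheta(t)w+\eta_t$. Here $U$ is uniform, $\eta$ is the stationary solution of $\mathrm d\eta=-K^4\eta\,\mathrm dt+\sqrt2\,\mathrm dW$, and $U,j,\eta$ are independent. The drift length is at most $2\pi|w|+\sqrt3K^2\lesssim K^2$.

Let $u=|k|^2/K^4\le1$. The process $e^{ik\cdot\eta_t}$ has mean $e^{-u/2}$, and its covariance at lag $t$ is
$$e^{-u}\big(\exp(ue^{-K^4|t|})-1\big)\in\big[0,\,ue^{-K^4|t|}\big].$$
Given $(U,j)$, the variance of $\hat\mu(k)$ is therefore at most $2u/K^4$. Adding the squared conditional mean and averaging over $j$ gives
$$\frac{e^{-u}}{8H_K}\le q_k\le\frac1{8H_K}+\frac{2|k|^6}{K^8}.$$
Since $H_K\asymp1$, identity (15) shows that $\kappa_K\lesssim1$. □

## C NUMERICAL ASPECTS

In practice, (3) is replaced by left-point sums on a grid $s_j=j\Delta t$ with $\ell=n\Delta t$, as in Algorithm 1 of Anonymous (2027). For the Poisson equation, the discrete residual is affine in $\varphi$. The quadratic part of the resulting loss is
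$$\widehat Q(\psi)=\mathbb E\Big|\psi(Z_\ell)-\psi(Z_0)-\sum_{j<n}\nabla\psi(Z_{s_j})\cdot(Z_{s_{j+1}}-Z_{s_j})\Big|^2.$$

**Proposition C.1 (Conditioning after discretization).** *There is an absolute constant $C$ such that, for the sampler $Z^v$ with $v=0$ in any dimension, $\widehat Q$ has condition number at most $C$ on $\mathcal F_K$ whenever $\Delta t\le K^{-2}$ and $\ell\ge CK^2$.*

Thus $O(K^4)$ gradient evaluations per path suffice for bounded conditioning. The statement concerns the Hessian only. The minimizer remains subject to the discretization bias discussed by Anonymous (2027).

*Proof.* Averaging over $U$ makes $\widehat Q$ diagonal, so it suffices to consider $\psi=e^{ik\cdot x}$ with $0<|k|\le K$. Condition on $(U,r)$, and put
$$\alpha=e^{-\Delta t/r^2},\qquad u=|k|^2r^2,\qquad y_j=k\cdot Y_{s_j}\sim\mathcal N(0,u).$$
Then $y_{j+1}=\alpha y_j+\zeta_j$, with independent innovations of variance $u(1-\alpha^2)\le2|k|^2\Delta t$. Up to the factor $e^{ik\cdot U}$, the expression inside $\widehat Q$ is
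$$\big(e^{iy_n}-e^{iy_0}\big)-i\sum_{j<n}e^{iy_j}\zeta_j+(1-\alpha)\sum_{j<n}iy_je^{iy_j}.$$
The first term has modulus at most $2$. The second is a martingale with second moment at most $2\ell|k|^2$.

In the third term, the Hermite expansion bounds the covariance of the summands with indices $j,j'$ by $\alpha^{|j-j'|}u$. The variance of that term is hence at most $nu(1-\alpha^2)\le2\ell|k|^2$. Its mean is
$$-\ell|k|^2e^{-u/2}\,\phi(\Delta t/r^2),\qquad\phi(x)=\frac{1-e^{-x}}x.$$
Averaging over $r$ and applying Minkowski's inequality gives
$$\big|\widehat Q(e^{ik\cdot x})^{1/2}-\ell a_k\big|\le2+2K\sqrt{2\ell},\qquad a_k^2:=|k|^4\,\mathbb E\big[e^{-|k|^2r^2}\phi(\Delta t/r^2)^2\big].$$
Since $\phi\le1$, we have $a_k\le1$. Restricting the expectation to $1\le|k|^2r^2\le2$, where $\Delta t/r^2\le1$, gives $a_k^2\ge\frac32e^{-4}(1-e^{-1})^2$. For $\ell\ge CK^2$ with $C$ large, the error is at most $\ell a_k/2$. All eigenvalues of $\widehat Q$ on $\mathcal F_K$ then lie within absolute factors of $\ell^2$. □
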